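# Prices vs. Quantities: The Cost of Learning from Aggregate Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang (2026) shows that a regulator who knows the average marginal external benefit, and at most the direction of selection, maximizes worst-case welfare with a quantity floor or a uniform subsidy. This paper asks how far these policies can be improved when she resets a nonlinear pricing schedule in each of $n$ periods and observes the aggregate externality with Gaussian noise. She may give up at most $S$ of her total worst-case welfare. For one-dimensional types, under curvature and interiority conditions, I determine her least worst-case regret up to logarithmic factors. Under unknown or negative selection, it is $n^{5/7}+n(1+S)^{-2/3}$. Under positive selection and for $S\ge 1/n$, it is $n^{5/7}+n^{8/9}(S+n^{1/4})^{-5/9}$. A fixed positive sacrifice therefore leaves linear regret where the floor is optimal, but regret of about $n^{3/4}$ where the subsidy is optimal. With two-dimensional types and unknown selection, there is for each horizon a linear-demand economy in which no policy removes more than an arbitrarily small fraction of the floor's worst-case regret.

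*JEL classification:* D81, D82, D83, H23

*Keywords:* quantity regulation, externalities, robustness, experimentation, regret

## 1 Introduction

Regulators often revise their policies after seeing aggregate outcomes. Health authorities follow infection counts, and environmental agencies follow ambient pollution. Such data do not say whose consumption generated the externality. They do respond to policy, so a regulator might hope to find out by trial and error.

This possibility matters for the robust case for simple regulation made by Kang (2026). His regulator knows demand and the average marginal external benefit. She is uncertain about *selection*, the way this benefit varies with consumption preferences. Her best guarantee comes from a quantity floor if selection is unknown or negative, and from a uniform subsidy if it is positive. Either policy can fall well short of what an informed regulator would achieve. Kang closes by asking what information acquisition and commitment can contribute.

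This paper answers that question for aggregate data. The regulator commits to a rule for choosing nonlinear pricing schedules over $n$ periods, and she sees a noisy measurement of the aggregate externality after each one. No rule improves on the guarantee of the static policy, and every rule that departs from that policy lowers it. I call the reduction her *sacrifice*. What she can buy with it is lower *regret*, her worst-case shortfall relative to an informed regulator. The three main results describe this tradeoff, up to logarithmic factors, for one-dimensional types under the curvature and interiority conditions of Assumption 1.

The first result is that the least regret is of order $n^{5/7}$ when the sacrifice is unrestricted, whether or not the direction of selection is known. The exponent exceeds the $2/3$ familiar from learning a single price. An informed regulator uses many small jumps in consumption, and aggregate data are slow to reveal where they belong.

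The second and third results give the least regret for each level of sacrifice. Two points on each frontier are shown below, again up to logarithmic factors.

| Selection | Static optimum | Least regret with sacrifice $1$ | Sacrifice needed for regret $n^{5/7}$ |
|---|---|---|---|
| Unknown or negative | Quantity floor | $n$ | $n^{3/7}$ |
| Positive | Uniform subsidy | $n^{3/4}$ | $n^{11/35}$ |

To understand the difference, note that a floor gives many agents the same quantity. Moving external benefit among them leaves the aggregate unchanged, so the regulator must pay for experiments before she has any evidence in their favor. Under positive selection, every departure from the worst case raises the aggregate externality that the subsidy generates. Once she has detected this surplus, she can spend it on experiments.

Finally, Kang's static results hold in every dimension, but these learning guarantees do not. With two-dimensional types and unknown selection, the floor can be almost optimal for regret too, over any given horizon.

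### 1.1 Related Literature

The static model and its solution are due to Kang (2026), who builds on Weitzman (1974) and Diamond (1973). Adjusting corrective policy by trial and error goes back at least to Baumol and Oates (1971). Rothschild (1974) shows that optimal experimentation can leave learning incomplete, and Battigalli et al. (2015) show that ambiguity aversion strengthens such traps. I measure the cost of leaving the trap that a floor creates.

The closest regret bounds concern learning demand. Kleinberg and Leighton (2003) obtain the exponent $2/3$ for posted prices, and Cesa-Bianchi, Colomboni, and Kasy (2025) obtain it for welfare-maximizing taxes. Here demand is known, the instrument is a whole schedule, and the feedback is one number per period. Che, Li, and Luo (2026) and Feng (2026) study robustness and regret when the data are a given sample.

Two bandit problems are related to the constraint on the sacrifice. Lattimore (2015) characterizes the cost of favoring one of finitely many arms. Wu et al. (2016) finance exploration out of accumulated surplus, an idea I also use. Their constraints refer to the payoff of a designated arm, whereas mine refers to the max-min value.

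Several techniques are borrowed. Hiding a narrow peak and changing measure follows Auer et al. (2002) and Kleinberg (2004). Combining many searches under summed feedback follows Audibert, Bubeck, and Lugosi (2014). Decomposing an allocation by units of consumption is the demand-profile method of Wilson (1993). The upper bounds use a linear-bandit theorem of Lattimore and Szepesvári (2020). To my knowledge, the rates and frontiers obtained here are new for this problem.

## 2 Framework

This section adds repeated observation to Kang's model and then discusses the assumptions.

### 2.1 Model

A unit mass of agents have types $\theta$ distributed uniformly on $[0,1]$. Utility is quasilinear, and type $\theta$ values a quantity $x\in[0,A]$ at $u(x,\theta)$. Marginal cost is $c>0$, and $D(p,\theta)$ is demand at unit price $p$. Each unit consumed by type $\theta$ generates a mean external benefit $m(\theta)$.

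Under Assumption 1 below, pricing schedules implement exactly the set $\mathcal Q$ of nondecreasing allocations $q:[0,1]\to[0,A]$ (Rochet, 1987). I identify allocations that agree almost everywhere. Welfare and its informed optimum are
$$W(q,m)=\int_0^1\big[u(q(\theta),\theta)+(m(\theta)-c)q(\theta)\big]\,d\theta,\qquad \overline W(m)=\sup_{q\in\mathcal Q}W(q,m).$$

Write $G_m(z)=\int_z^1 m$. The regulator knows $\mu=G_m(0)>0$. Kang's three benchmarks are:

1. **Unknown selection.** $\mathcal M_0$ contains all measurable $m\ge0$ with mean $\mu$.
2. **Positive selection.** $\mathcal M_+$ also requires $G_m(z)\ge\mu(1-z)$ for all $z$.
3. **Negative selection.** $\mathcal M_-$ instead requires $G_m(z)\le\mu(1-z)$ for all $z$.

**Assumption 1.** *The function $u$ is continuous and twice continuously differentiable in quantity. For some $0<k\le K$:*

*(i) $k\le -u_{qq}\le K$, and $k(\theta'-\theta)\le u_q(x,\theta')-u_q(x,\theta)\le K(\theta'-\theta)$ whenever $\theta'\ge\theta$;*

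*(ii) $u_q(0,0)>c$ and $u_q(A,1)<c-\mu$;*

*(iii) the solution $\underline q$ of $\int_0^1[c-u_q(\underline q,\theta)]_+\,d\theta=\mu$ satisfies $\underline q<D(c,1)$.*

Thus $D(c,\cdot)$ and $D(c-\mu,\cdot)$ are interior, with slopes in $[k/K,K/k]$. The floor $\underline q$ binds exactly for types below some $z_0\in(0,1)$. One example is $u=(3+\theta)x-x^2/2$ with $A=3$, $c=2$, and $\mu<1/2$. Assumption 1 is maintained except in Section 4.

Fix a benchmark $\mathcal M$. Kang's optimal allocation $q^*$ and a corresponding conditional mean $m^*\in\mathcal M$ are
$$\begin{aligned}
q^*&=\max\{D(c,\cdot),\underline q\},& m^*&=[c-u_q(\underline q,\cdot)]_+ &&\text{under unknown or negative selection},\\
q^*&=D(c-\mu,\cdot),& m^*&\equiv\mu &&\text{under positive selection}.
\end{aligned}$$
Let $V=W(q^*,m^*)$.

The market operates for $n$ periods with a fixed $m\in\mathcal M$. In period $t$, the regulator chooses $q_t\in\mathcal Q$ and observes
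$$Y_t=\int_0^1 m(\theta)q_t(\theta)\,d\theta+\epsilon_t,$$
where the $\epsilon_t$ are independent $N(0,\sigma^2)$ variables and $\sigma>0$. A *policy* chooses each $q_t$, possibly at random, as a function of the past. Write $P_m$ and $\mathbf E_m$ for the induced law and expectation. The policy's *sacrifice* and *regret* are, respectively,
$$nV-\inf_{m\in\mathcal M}\mathbf E_m\sum_{t}W(q_t,m)\qquad\text{and}\qquad\sup_{m\in\mathcal M}\mathbf E_m\sum_t\big[\overline W(m)-W(q_t,m)\big].$$
Let $R(n,S)$ be the infimum of regret over policies with sacrifice at most $S$.

For continuous $h$, write $\langle h,q\rangle=\int_{(0,1)}h\,dq$. Let $\|\cdot\|$ be the $L^2$ norm, and define
$$H=G_m-G_{m^*},\qquad \Lambda(q)=V-W(q,m^*).$$

**Lemma 1.** *For every $q\in\mathcal Q$ and $m\in\mathcal M$,*
$$W(q,m)-V=\langle H,q\rangle-\Lambda(q),\qquad \tfrac k2\|q-q^*\|^2\le\Lambda(q)\le\tfrac K2\|q-q^*\|^2.\tag{1}$$
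*A policy with sacrifice at most $S$ satisfies*
$$\mathbf E_{m^*}\sum_t\Lambda(q_t)\le S.\tag{2}$$
*The sacrifice is nonnegative, and it is zero if and only if $q_t=q^*$ almost surely in every period.*

*Proof.* The identity is integration by parts, since $H(0)=H(1)=0$. The bounds on $\Lambda$ follow from $u_q(q^*(\theta),\theta)+m^*(\theta)=c$ and Assumption 1(i). Evaluating welfare at $m^*$ gives (2) and nonnegativity.

Under each benchmark, $H\ge0$ on the support of $dq^*$, so repeating $q^*$ has zero sacrifice. Conversely, zero sacrifice forces $q_t=q^*$ almost surely under $P_{m^*}$. With Gaussian noise, all the laws $P_m$ are equivalent. ∎

### 2.2 Discussion of Assumptions

**Information and instruments.** The aggregate externality is the only source of information about $m$. Schedules are anonymous and each agent is negligible, so agents respond to the current schedule alone. A type density bounded above and away from zero can be made uniform by relabeling types.

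**The guarantee.** The sacrifice concerns expected total welfare over a known horizon. The regulator may run a deficit early and recover it later. I impose no limit on computation.

**Selection.** The lower bounds use conditional means that are bounded but vary rapidly with type, as all three benchmarks allow. I do not claim the same rates when $m$ is known to be smooth or monotone.

## 3 Main Results

I write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that depends only on $(u,c,\mu,A,\sigma)$, and $f\asymp g$ if also $g\lesssim f$. The theorems hold for all $n$ above a threshold that depends only on these primitives. Lower bounds are proved in this section. The policies that match them are constructed in Appendix A.

The lower bounds use two facts. First, a *tent* of slope $s$ on $(y,y+w)$ is the function $h(z)=s[\min\{z-y,\,y+w-z\}]_+$, whose height is $sw/2$. Replacing $m$ by $m-h'$ adds $h$ to $G_m$ and adds $\langle h,q\rangle$ to the aggregate externality. By the chain rule for relative entropy,
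$$\mathrm{KL}(P_m\,\|\,P_{m-h'})=\frac1{2\sigma^2}\,\mathbf E_m\sum_t\langle h,q_t\rangle^2.\tag{3}$$
By Pinsker's inequality, the mean of a $[0,1]$-valued statistic differs between two laws by at most $\sqrt{\mathrm{KL}/2}$.

Second, large jumps in consumption are costly. Suppose $q^\circ$ is $\lambda$-Lipschitz on $[y-\ell,y+2\ell]\subseteq[0,1]$. For $q\in\mathcal Q$, let $\nu$ be the $dq$-measure of $(y,y+\ell)$. Then
$$\nu^2\le 8\lambda^2\ell^2+\frac4\ell\int_{y-\ell}^{y+2\ell}(q-q^\circ)^2.\tag{4}$$
Indeed, $\nu$ is at most the average of $q$ on $(y+\ell,y+2\ell)$ minus its average on $(y-\ell,y)$. The same difference for $q^\circ$ is at most $2\lambda\ell$, and Cauchy–Schwarz bounds the remainder.

### 3.1 Unrestricted Experimentation

I start with a regulator who places no limit on her sacrifice.

**Theorem 1.** *Under Assumption 1 and each of the three benchmarks,*
$$n^{5/7}\lesssim R(n,\infty)\lesssim n^{5/7}(\log n)^{2/7}.$$

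To see where the exponent comes from, divide types into blocks of length $\ell$. Replacing a smooth allocation by one jump per block costs about $\ell^2$. It is therefore worthwhile if each jump can be placed on a peak of $G_m$ with height of order $\ell^2$.

Each block has about $1/\ell$ possible locations for such a peak. A jump of size $\ell$ at the right location moves the aggregate by $\ell^3$, which takes $\ell^{-6}$ periods to detect. The search thus takes $\ell^{-7}$ periods even if all blocks are searched at once. With $\ell=n^{-1/7}$, the regulator forgoes $n\ell^2=n^{5/7}$.

The proof must also rule out a faster search with larger jumps.

*Proof of the lower bound.* Let $m^\circ(\theta)=\mu+\eta(\tfrac12-\theta)$, where $\eta=0$ under positive selection and $\eta=\min\{k/2,\mu\}$ otherwise. The pointwise maximizer $q^\circ$ of $W(\cdot,m^\circ)$ is interior and has slope in $[k/(2K),K/k]$. So (1) also holds around $(q^\circ,m^\circ)$. Denote the corresponding value and loss by $V^\circ$ and $\Lambda^\circ$, and put $\alpha=[q^\circ(3/4)-q^\circ(1/4)]/8>0$.

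*The environments.* For integers $\kappa$ and $N$, divide $[1/4,3/4]$ into $J=\kappa N$ blocks of length $\ell=1/(2J)$. Divide each block into $N$ equal cells. Let $h_{ji}$ be the tent of slope $\mu/2$ on cell $i$ of block $j$. Its height is $\tau=\mu\kappa\ell^2/2$. Set $h_{j0}=0$.

Draw $\omega_1,\dots,\omega_J$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,N\}$. Let $m_\omega=m^\circ-\sum_jh'_{j\omega_j}$, which is nonnegative. If $\eta=0$, then $m_\omega\in\mathcal M_+$. If $\eta>0$, then $m_\omega\in\mathcal M_-$ for large $N$, since $G_{m^\circ}(z)=\mu(1-z)-\eta z(1-z)/2$. Below, $\mathbf E$ also averages over $\omega$.

In each block with a tent, an informed regulator can concentrate the increase of $q^\circ$ at the peak. The first term in (1) then has mean $4\alpha\tau$, while $\Lambda^\circ\lesssim\ell^2$. Fix $\kappa$ large enough that this loss is at most $\alpha\tau$. Then
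$$\mathbf E\,\overline W(m_\omega)\ge V^\circ+3\alpha\tau.\tag{5}$$

*The information acquired.* Consider a policy with regret at most $n\tau$. Since $\overline W(m_\omega)\ge V^\circ$ and the tents contribute at most $A\tau$ per period, we have $\mathbf E\sum_t\Lambda^\circ(q_t)\le(1+A)n\tau$.

Let $\nu_{jt}$ and $\nu_{jit}$ be the $dq_t$-measures of the open block $j$ and of its open cell $i$. Summing (4) over blocks gives a constant $C_1$ with
$$\frac1n\,\mathbf E\sum_{t,j}\nu_{jt}^2\le C_1\ell.\tag{6}$$

Let $P_{ji}$ be the law of the history given $\omega_j=i$, and let $\mathcal K$ be the average of $\mathrm{KL}(P_{j0}\|P_{ji})$ over $j$ and $i\ge1$. Note that $\mathbf E_{j0}\le2\mathbf E$ on nonnegative variables. Convexity of relative entropy, (3), and (6) therefore give
$$\mathcal K\le\frac{\tau^2}{2\sigma^2JN}\sum_j\mathbf E_{j0}\sum_t\nu_{jt}^2\le\frac{C_1n\tau^2\ell}{\sigma^2JN}\lesssim\frac n{N^7}.$$

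*The welfare obtained.* Let $X_{ji}$ and $X_j$ be the time averages of $\nu_{jit}$ and $\nu_{jt}$. For any $B>0$,
$$X_{ji}\le\min\{X_{ji},B\ell\}+\frac{X_j^2}{B\ell}.$$
Apply Pinsker's inequality to the first term, and Jensen's inequality and (6) to the second. Since $\sum_jX_j\le A$,
$$\frac1{2N}\sum_{j}\sum_{i\ge1}\mathbf E_{ji}X_{ji}\le\frac AN+\frac B4\sqrt{\mathcal K/2}+\frac{C_1}B.$$
Take $B=C_1/\alpha$ and $N=\lceil B'n^{1/7}\rceil$, with the constant $B'$ large enough that the right side is at most $2\alpha$.

By (1), expected average welfare exceeds $V^\circ$ by at most $\tau$ times the left side. Comparison with (5) shows that regret is at least $\alpha n\tau$. Hence every policy has regret at least $\min\{1,\alpha\}\,n\tau\asymp n^{5/7}$. ∎

### 3.2 Unknown and Negative Selection

I now limit the sacrifice, beginning with the benchmarks in which the floor is optimal.

**Theorem 2.** *Under Assumption 1 and unknown or negative selection, for every $S\ge0$,*
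$$n^{5/7}+\frac n{(1+S)^{2/3}}\ \lesssim\ R(n,S)\ \lesssim\ (\log n)^2\left[n^{5/7}+\frac n{(1+S)^{2/3}}\right].$$

In particular, regret is linear for bounded $S$. Reducing regret per period to a small $\varepsilon$ requires a sacrifice of order at least $\varepsilon^{-3/2}$, however long the horizon.

The reason is that a tent among the pooled types is invisible until the regulator separates them. Its signal is proportional to the size of her jump, and her loss at $m^*$ is proportional to the square of that size. Spreading smaller experiments over more periods therefore saves nothing. The following lemma makes this precise, in a form that also covers positive selection.

**Lemma 2.** *Fix a benchmark and a constant $s>0$. Let $0<r\le1/3$, suppose $m^*\ge s$ on $(r,2r)$, and let $q^*$ be $\lambda$-Lipschitz on $[0,3r]$. Divide $(r,2r)$ into $N$ equal cells, with tents $h_i$ of slope $s$ and height $\tau=sr/(2N)$. Suppose that $\lambda r^2\le\tau$ and that every $m_i=m^*-h_i'$ belongs to $\mathcal M$. There is a constant $B$ such that*
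$$N\ge B(1+n\lambda^2r^4+Sr)^{1/3}\quad\Longrightarrow\quad R(n,S)\gtrsim \frac{nr}{N^2}.$$
*The constants depend only on $s$ and the primitives.*

*Proof.* Lower $q^*$ by $\delta=\tau/(2Kr)$ for the types below the peak of $h_i$. This is feasible when $B$ is large. By (1),
$$\overline W(m_i)-V\ge\delta\tau-K\delta^2r=2\gamma_0,\qquad\text{where }\gamma_0=\frac{\tau^2}{8Kr}.$$

Call $q$ *good for $i$* if $W(q,m_i)\ge V+\gamma_0$. Let $\nu$ be the $dq$-measure of $(r,2r)$. By (4),
$$\nu^2\lesssim\lambda^2r^2+\Lambda(q)/r.\tag{7}$$
If $q$ is good for some $i$, then $\Lambda(q)\le\tau\nu$. Together with (7) and $\lambda r\le\tau/r$, this gives $\nu\lesssim\tau/r$. Each cell for which $q$ is good has $dq$-measure at least $\gamma_0/\tau=\tau/(8Kr)$. Thus any allocation is good for at most a constant number $C_2$ of indices.

Now take a policy with sacrifice at most $S$. By (2), (3), and (7),
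$$\mathcal K:=\frac1N\sum_i\mathrm{KL}(P_{m^*}\|P_{m_i})\lesssim\frac{\tau^2}N\Big(n\lambda^2r^2+\frac Sr\Big)\lesssim\frac{n\lambda^2r^4+Sr}{N^3}\le B^{-3}.$$
Let $X_i$ be the fraction of periods in which $q_t$ is good for $i$. For large $B$,
$$\frac1N\sum_i\mathbf E_{m_i}X_i\le \frac{C_2}N+\sqrt{\mathcal K/2}\le\frac12.$$
So for some $i$, regret at $m_i$ is at least $n\gamma_0/2\asymp nr/N^2$. ∎

*Proof of the lower bound in Theorem 2.* Apply Lemma 2 with $r=z_0/4$, $s=kz_0/2$, $\lambda=0$, and $N=\lceil B(1+S)^{1/3}\rceil$.

The function $G_{m^*}$ is convex and not affine, so it lies strictly below $\mu(1-z)$ on $[r,2r]$. After enlarging $B$, every $m_i$ therefore belongs to $\mathcal M_-\subset\mathcal M_0$. The lemma gives $R(n,S)\gtrsim n(1+S)^{-2/3}$, and Theorem 1 supplies the other term. ∎

### 3.3 Positive Selection

The frontier has a different shape when the subsidy is optimal.

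**Theorem 3.** *Under Assumption 1 and positive selection, for every $S\ge1/n$,*
$$n^{5/7}+\frac{n^{8/9}}{(S+n^{1/4})^{5/9}}\ \lesssim\ R(n,S)\ \lesssim\ (\log n)^5\left[n^{5/7}+\frac{n^{8/9}}{(S+n^{1/4})^{5/9}}\right].$$

Up to logarithmic factors, there are three ranges. A sacrifice of $1/n$ already brings regret down to $n^{3/4}$, and raising it to $n^{1/4}$ brings no further gain. Regret then falls until $S=n^{11/35}$. Beyond that point it stays at $n^{5/7}$.

The obstacle here lies among the extreme types. Changing the consumption of the few lowest types is cheap, so a tent close to zero is valuable. Yet such a tent barely moves the aggregate under the subsidy.

*Proof of the lower bound.* By Theorem 1, it suffices to obtain the second term. For $S>\sqrt n$, that term is below $n^{5/7}$. For $S<n^{1/4}$, we have $R(n,S)\ge R(n,n^{1/4})$. So assume $n^{1/4}\le S\le\sqrt n$.

Apply Lemma 2 with $s=\mu$, $\lambda=K/k$, and $r=(S/n)^{1/3}$. Tents are nonnegative, so $m_i\in\mathcal M_+$. Since $nr^4=Sr\ge1$, we may take $N=\lceil B'(Sr)^{1/3}\rceil$ for a large constant $B'$. The condition $\lambda r^2\le\tau$ holds for large $n$, because $rN\lesssim S^{7/9}n^{-4/9}\le n^{-1/18}$. The lemma gives
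$$R(n,S)\gtrsim nr^{1/3}S^{-2/3}=n^{8/9}S^{-5/9}.\qquad∎$$

### 3.4 Discussion of Main Results

The policies that attain Theorems 2 and 3 share a design. The regulator first tests whether the informed optimum is appreciably above $V$. If it is, she switches to the policy of Theorem 1, and the gap pays for that policy's mistakes. If it is not, she returns to the floor or subsidy. The sacrifice pays only for the test, which explains why it can be much smaller than the regret.

The results also qualify the sense in which the floor is self-confirming. A regulator who keeps her total guarantee to within a constant cannot make her regret per period vanish. But the sacrifice she needs for the best rate, about $n^{3/7}$, is a vanishing amount per period.

## 4 Extension to Two-Dimensional Types

Kang allows agents to differ in both the intercept and the slope of marginal utility. In that case, aggregate data can be almost useless. Consider the economy
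$$u(x,\theta)=\theta_1x+\tfrac12\theta_2x^2,\qquad\theta\in\Theta=[7,8]\times[-6,-2],\qquad A=1,\quad c=9,\quad\mu=2.$$
Integrals are now taken with respect to a type distribution $F$, and $\mathcal Q$ is the set of allocations that pricing schedules implement.

**Proposition 1.** *Consider this economy under unknown selection. For every $\varepsilon\in(0,1)$, $\sigma>0$, and $n$, there is a distribution $F$ with a positive density on $\Theta$ such that Kang's floor has regret at most $2n$, while every policy has regret at least $(1-\varepsilon)2n$.*

The construction, given in Appendix A, places many small groups of agents along a curve. Each group can be induced to buy a large quantity without attracting the others. An informed regulator targets the groups that generate the externality, but there are too many to identify from $n$ aggregate measurements. Since $F$ depends on $n$, the proposition rules out learning guarantees that are uniform over type distributions. It does not give a rate for a fixed $F$.

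## 5 Conclusion

Aggregate data cannot raise the guarantees of robust regulation, but they can reduce its regret. For one-dimensional types under Assumption 1, this paper determines the cost of that reduction up to logarithmic factors. Where the floor is optimal, sublinear regret requires an unbounded sacrifice. Where the subsidy is optimal, a vanishing sacrifice suffices.

The exact logarithmic factors remain open, as do the rates for a fixed multidimensional economy.

## Appendix A: Omitted Proofs

Throughout, $L=\log n$ and $\varepsilon_n=(L/n)^{2/7}$.

### A.1 Proof of the Upper Bound in Theorem 1

I use the following result (Lattimore and Szepesvári, 2020, Theorem 22.1), stated with an additive allowance for rounding. Consider $M$ fixed actions in $\mathbb R^p$, with mean rewards that are linear in the action and differ by at most one, and with independent $1$-subgaussian noise. Then phased elimination has expected regret $O(\sqrt{np\log(Mn)}+p^2\log n)$.

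Let $\Phi(x,z)=\int_z^1[u_q(x,\theta)-c+m(\theta)]\,d\theta$, and let $z_q(x)$ be the measure of $\{q\le x\}$. Then
$$W(q,m)=\int_0^1u(0,\theta)\,d\theta+\int_0^A\Phi(x,z_q(x))\,dx.$$
Since $m\ge0$, rounding $z$ down to the grid $\{0,1/N,\dots,1\}$ lowers $\Phi$ by at most $O(1/N)$.

Let $z(x)$ be the least maximizer of $\Phi(x,\cdot)$ on this grid. For $z<z'$, the difference $\Phi(x,z')-\Phi(x,z)$ increases in $x$, with slope at most $K(z'-z)$. Hence $z(\cdot)$ is nondecreasing. Moreover, with $x_j=jA/J$ and $x\in[x_j,x_{j+1}]$,
$$\Phi(x,z(x))-\Phi(x,z(x_j))\le\frac{KA}J\,[z(x_{j+1})-z(x_j)].$$
The right side integrates over $[0,A]$ to at most $KA^2/J^2$. So some staircase
$$q=\frac AJ\sum_{j=0}^{J-1}\mathbf 1_{\theta>z_j},\qquad\text{with every $z_j$ on the grid},$$
is within $O(1/N+1/J^2)$ of $\overline W(m)$.

There are at most $(N+1)^J$ staircases. The welfare of each is a known number plus $(A/J)\sum_jG_m(z_j)$, and the regulator observes it with Gaussian noise. After rescaling, this is a linear bandit with $p=N+2$. Taking $N=\lceil1/\varepsilon_n\rceil$ and $J=\lceil\sqrt N\rceil$ gives regret
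$$\lesssim \frac nN+\sqrt{nNJL}+N^2L\lesssim n\varepsilon_n.\qquad∎$$

Fix a constant $C_0$ such that this regret is at most $C_0n\varepsilon_n$. The bound also holds if the policy is stopped early. Below, to *switch* means to run this policy for all remaining periods.

### A.2 Tests Used in Theorems 2 and 3

Fix $m\in\mathcal M$ and write
$$\gamma(q)=W(q,m)-V,\qquad b=\gamma(q^*)=\langle H,q^*\rangle\ge0,\qquad g=\overline W(m)-V\ge b.$$
The *shortfall* of a sequence of periods is the sum of $[-\gamma(q_t)]_+$. Each period reveals $\gamma(q_t)$, or equivalently $\langle H,q_t\rangle$, with Gaussian noise. I repeatedly use the one-sided bound
$$H'=m^*-m\le m^*\lesssim1.\tag{8}$$

**Measurement.** Let $\beta(s)=4\sigma\sqrt{L/s}$. With probability at least $1-2n^{-6}$, every average of $s$ consecutive noise terms before the switch is at most $\beta(s)$ in absolute value, for all $s$. I argue on this event. Noise after the switch is independent of it, and its complement affects expected total welfare by $O(n^{-5})$. On this event, measuring $\gamma(q)$ to accuracy $\varepsilon\le1$ takes $O(L/\varepsilon^2)$ periods.

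**Testing.** To *test $q$ at level $\Delta\le1$*, repeat $q$ and form the running estimate $\hat\gamma_s$. Accept once $\hat\gamma_s-\beta(s)\ge\Delta/2$, and otherwise reject once $\hat\gamma_s+\beta(s)\le\Delta$. Acceptance implies $g\ge\Delta/2$, and rejection implies $\gamma(q)\le\Delta$.

The test stops by the time $\beta(s)\le\Delta/4$, so it takes $O(L/\Delta^2)$ periods. If $\gamma(q)<0$, it continues only while $2\beta(s)>\Delta+|\gamma(q)|$. Its shortfall is therefore $O(L/\Delta)$.

**End probes.** Let $a=\min\{1,q^*(0),A-q^*(1)\}>0$. For integers $i\ge1$ with $i^2\Delta<1$, the $i$th lower and upper *end probes* are
$$q^*-\frac ai\,\mathbf 1_{\theta\le i^2\Delta}\qquad\text{and}\qquad q^*+\frac ai\,\mathbf 1_{\theta>1-i^2\Delta}.$$
Both belong to $\mathcal Q$ and have $\Lambda\le K\Delta/2$. Since $b\ge0$, rejecting them implies $H(i^2\Delta)\lesssim i\Delta$ and $H(1-i^2\Delta)\lesssim i\Delta$, respectively.

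Suppose the first $I$ probes at an end are rejected. By (8) and $H(0)=0$, the corresponding bound below holds:
$$H(x)\lesssim\sqrt{\Delta(x+\Delta)}\ \text{ for }x\le(I+1)^2\Delta,\qquad H(1-x)\lesssim\sqrt{\Delta(x+\Delta)}\ \text{ for }x\le I^2\Delta.\tag{9}$$

**Bounding the available gain.** If $\psi\ge\max\{H,0\}$ is Lipschitz, then
$$g\le\langle\psi,q^*\rangle+A[\psi(0)+\psi(1)]+\frac{\|\psi'\|^2}{2k}.\tag{10}$$
To see this, integrate by parts to get
$$\langle\psi,q\rangle-\langle\psi,q^*\rangle\le A[\psi(0)+\psi(1)]+\|\psi'\|\,\|q-q^*\|,$$
and subtract $\Lambda(q)\ge\frac k2\|q-q^*\|^2$.

### A.3 Proof of the Upper Bound in Theorem 2

For a large constant $C_3$, let
$$\Delta=\max\Big\{4C_0\varepsilon_n,\ \big(C_3L/(1+S)\big)^{2/3}\Big\}.$$
It suffices to achieve regret $O(Ln\Delta)$. If $\Delta$ exceeds a small fixed constant, the static floor does so. Otherwise $S\ge1$.

Put $\zeta=\Delta^{1/3}$. Test the following $O(\Delta^{-1/2})$ allocations at level $\Delta$:

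- $q^*$ itself;
- all lower end probes;
- $\max\{q^*,(\underline q+a/i)\mathbf 1_{\theta>z_0-i^2\Delta}\}$, for every $i$ with $\zeta\le i^2\Delta<z_0$.

Switch if any test accepts. Otherwise, use the floor in all remaining periods.

*If every test rejects, then $g\lesssim L\Delta$.* In the third family, $a/i\le\zeta\le i^2\Delta$. The allocation therefore differs from $q^*$ by at most $a/i$ on a set of measure $O(i^2\Delta)$, so $\Lambda\lesssim\Delta$. Apart from its jump at $z_0-i^2\Delta$, it increases only on $[z_0,1]$, where $H\ge0$. Rejection thus gives $H(z_0-i^2\Delta)\lesssim i\Delta$.

By (8), it follows that $H(z_0-x)\lesssim\sqrt{\Delta x}$ for $\zeta\le x\le z_0/2$. By (9), the same holds for $z_0/2\le x\le z_0$. Since $m^*(\theta)\le K[z_0-\theta]_+$, (8) then gives $H\lesssim\zeta^2$ on $[z_0-\zeta,1]$. Finally, $H$ is nonnegative and nonincreasing above $z_0$, so $(z-z_0)H(z)\lesssim b\le\Delta$ there.

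Together with (9), these bounds say that $H\lesssim\psi$, where
$$\psi(z)=\min\Big\{\sqrt{\Delta(z+\Delta)},\ \chi(z)\Big\},\qquad
\chi(z)=\begin{cases}\sqrt{\Delta(z_0-z+\zeta)},&z\le z_0,\\ \Delta/(z-z_0+\zeta),&z\ge z_0.\end{cases}$$
The function $\psi$ is Lipschitz, and $\psi(0)+\psi(1)\lesssim\Delta$. Direct integration gives $\langle\psi,q^*\rangle\lesssim L\Delta$ and $\|\psi'\|^2\lesssim L\Delta$. The claim follows from (10).

*Sacrifice and regret.* Testing takes $O(L\Delta^{-5/2})=O(n\varepsilon_n)$ periods, which is at most $n/2$ for large $n$. Its shortfall is $O(L\Delta^{-3/2})$, which is at most $S/2$ for large $C_3$.

After a switch, expected total welfare in excess of $V$ per period is at least $ng/2-C_0n\varepsilon_n\ge0$. Without a switch, the floor yields at least $V$ in each remaining period. The sacrifice is thus at most $S$.

Regret is $O(n\varepsilon_n)$ during testing and after a switch. It is $O(Ln\Delta)$ after a return to the floor. ∎

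### A.4 Proof of the Upper Bound in Theorem 3

Now $H\ge0$, $H'\le\mu$, and $b\asymp\int_0^1H$. In particular, $\gamma(q)\ge-\Lambda(q)$ for every $q$. The slope bound and $H(0)=0$ give
$$\int_{z-H(z)/\mu}^zH\ge\frac{H(z)^2}{2\mu},\qquad\text{and hence}\qquad\max H\lesssim\sqrt b.\tag{11}$$

Let $\rho=n^{-2/7}+n^{-1/9}(S+n^{1/4})^{-5/9}$. The policy runs one epoch for each $\Delta=4^{-j}$, starting from a small constant and ending with the last value that is at least $L^3\rho$. In epoch $\Delta$, put $T=n\rho/\Delta$. Then $\Delta^{-7/2}\le T\le n$.

**What an epoch must establish.** Let $d(z)=\min\{z,1-z\}$, and fix a large constant $B\ge2\mu$. For dyadic $\ell\in[\sqrt\Delta,1/2]$, divide $[0,1)$ into half-open blocks of length $\ell$. Call a block *high* if $H>B\ell^2$ somewhere on it. Let $U_\ell$ be the union of the high blocks. Consider the conditions
$$H(z)\lesssim\sqrt{\Delta(d(z)+\Delta)}\quad\text{for all }z,\tag{12}$$
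$$\ell^2|U_\ell|\lesssim\Delta\quad\text{for all such }\ell.\tag{13}$$

Together they imply $g\lesssim L^2\Delta$. Indeed, $H$ is bounded by
$$\varphi=B\Delta+4B\sum_\ell\ell^2\Big[1-\frac{\operatorname{dist}(\cdot,U_\ell)}\ell\Big]_+,$$
where empty sets $U_\ell$ are omitted. By (13), each of the $O(L)$ summands has integral $O(\Delta)$, and its derivative has squared norm $O(\Delta)$. Now apply (10) to the minimum of $\varphi$ and the bound in (12).

Condition (13) is automatic when $b\le3\Delta^{3/2}$. The integral of $H$ over a high block and its left neighbor, if any, is at least $(B-\mu)\ell^4$. So $|U_\ell|\ell^3\lesssim b$, and $\ell^2|U_\ell|\lesssim b/\sqrt\Delta$.

**The epoch.** All tests are at level $\Delta$, and any acceptance triggers a switch.

*Step 1: measure the subsidy.* Estimate $b$ by $\hat b$ to accuracy $T^{-1/2}\le\Delta^{3/2}$. Switch if $\hat b\ge2\Delta$. Otherwise $b\le3\Delta$. This step takes $O(LT)$ periods and has no shortfall.

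*Step 2: search near the ends, only if $\hat b\le2T^{-1/2}$.* In this case (11) gives $\max H\lesssim T^{-1/4}$. If $T^{-1/4}\le\Delta$, then (12) holds and nothing is done.

Otherwise, let $\tau_0=(\Delta/T)^{1/5}$, which lies in $[\Delta,T^{-1/4}]$. Test the first $\lceil\tau_0/\Delta\rceil$ probes at each end. Then, for each $\tau=2^{-j}T^{-1/4}\ge\tau_0$ with $j\ge0$, set
$$r=\tau^2/\Delta,\qquad\delta=1/(T\tau^3).$$
These satisfy $\Delta\le\tau\le T^{-1/4}\le\delta\le r\le\Delta^{3/4}$.

Take either interval $[0,r)$ or $[1-r,1)$, and any offset in $[0,\delta)$ that is a multiple of $\tau$. Let $Z$ be the set of points of the interval obtained by starting at that offset from its left end and moving in steps of $\delta$. The corresponding *comb* is
$$q(\theta)=q^*(\theta)+\frac kK\sum_{y\in Z}(y+\delta-\theta)\,\mathbf 1_{y<\theta\le y+\delta}.$$
It belongs to $\mathcal Q$, has $\Lambda(q)\lesssim\delta^2r$, and satisfies
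$$\frac{k\delta}K\sum_{y\in Z}H(y)\le\langle H,q\rangle\le b+\delta\sum_{y\in Z}H(y).\tag{14}$$
For each comb, measure $\langle H,q\rangle$ to accuracy $\delta\tau$. Say that the comb *fires* if the estimate is at least $2\delta\tau$.

Suppose no probe is accepted and no comb fires. Then (14) and (8) give $H(z)\lesssim\tau$ whenever $d(z)<\tau^2/\Delta$, for each $\tau$. This proves (12) for $\tau_0^2/\Delta\le d(z)<T^{-1/2}/\Delta$. Smaller distances are covered by (9), and larger ones by $\max H\lesssim T^{-1/4}$.

Suppose instead that a comb fires. I claim that $b\gtrsim\Delta^2$. By (14), either $b\ge\delta\tau/2\ge\Delta^2/2$ or $\sum_{y\in Z}H(y)\ge\tau/2$. In the latter case, the intervals in (11) for $y\in Z$ have bounded overlap, because $\max H\lesssim\delta$. Since $|Z|\le2r/\delta$, Cauchy–Schwarz gives
$$b\gtrsim\sum_{y\in Z}H(y)^2\gtrsim\frac{\tau^2\delta}r=\delta\Delta\ge\Delta^2.$$

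For each $\tau$ there are $O(\delta/\tau)$ combs. They take $O(LT)$ periods in total, with shortfall $O(LT\delta^2r)=O(L/(T\Delta\tau^4))$. Summing over $\tau$ and adding the end probes, Step 2 takes $O(L^2T)$ periods. Its shortfall is
$$\lesssim \frac{L\tau_0}{\Delta^2}=L\Delta^{-8/5}(n\rho)^{-1/5}\le L^{-19/5}(S+n^{1/4}).\tag{15}$$

*Step 3: test all end probes, only if $\hat b>2T^{-1/2}$ or a comb fired.* If all are rejected, (9) gives (12). This step takes $O(L\Delta^{-5/2})$ periods and has shortfall $O(L\Delta^{-3/2})$.

Whenever it is run, $b\gtrsim\min\{n^{-1/2},\Delta^2\}\ge L^6n^{-4/7}$ for large $n$. Since $\Delta^{-3/2}\le n^{3/7}$, its shortfall is $O(nb/L^5)$.

*Step 4: sample blocks, only if $\hat b\ge2\Delta^{3/2}$.* For a block $I=[y,y+\ell)$, let $\nu_I=q^*(y+\ell)-q^*(y)$. For $z\in I$ of the form $y+i\ell^2$, modify $q^*$ on $I$ by concentrating its whole increase at $z$. The resulting change in welfare is
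$$\nu_IH(z)-\int_IH\,dq^*-\Lambda,\qquad\text{where }0\le\Lambda\le K\ell\nu_I^2/2.$$
Modifications on different blocks can be combined, and their effects add.

Call $I$ *improvable* if some such change is at least $\ell^3$. Call it *heavy* if $\int_IH\,dq^*>\nu_I\ell^2$. Heavy blocks have total length $O(b/\ell^2)=O(\Delta/\ell^2)$. A high block has a grid point with $H(z)\ge(B-\mu)\ell^2$. So for large $B$, every high block that is not heavy admits a change of at least $3\ell^3$.

For each $\ell$, sample $\lceil100L\ell^2/\Delta\rceil$ blocks independently and uniformly. In each sampled block, measure all $1/\ell$ changes to accuracy $\ell^3$ by comparison with $q^*$. Mark the block if some estimate is at least $2\ell^3$. Then marked blocks are improvable, and sampled high blocks that are not heavy are marked. Switch if the marked fraction exceeds $2\Delta/\ell^2$.

By the multiplicative Chernoff bounds, both of the following hold except with probability $O(n^{-30})$:

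- If the policy switches, improvable blocks have total length at least $\Delta/\ell^2$, so $g\ge\Delta$.
- If it does not, high blocks that are not heavy have total length at most $4\Delta/\ell^2$, so (13) holds.

These failure probabilities are negligible even when summed over scales and epochs.

At scale $\ell$, the step takes $O(L^2/(\Delta\ell^5))$ periods, each with shortfall $O(\ell^3)$. Over all scales, it takes $O(L^2\Delta^{-7/2})$ periods and has shortfall $O(L^2\Delta^{-2})$. It is run only when $b\ge\Delta^{3/2}$, so this shortfall is $O(nb/L^5)$. When it is not run, $b\le3\Delta^{3/2}$ and (13) is automatic.

In summary, an epoch takes $O(L^2T)$ periods. A switch implies $g\ge\Delta/2$. An epoch without a switch establishes (12) and (13), and hence $g\lesssim L^2\Delta$. If no epoch switches, the policy uses the subsidy for the remaining periods.

**Sacrifice.** There are $O(L)$ epochs, of total length $O(n/L)\le n/2$. If $S\le n^{1/4}$, then $\rho\ge n^{-1/4}/2$ and $T\Delta^4\ge L^9n\rho^4>1$, so Step 2 does nothing. If $S>n^{1/4}$, then (15) bounds its total shortfall by $S/2$. Steps 3 and 4 have total shortfall at most $nb/4$.

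The remaining periods repay this last amount. The subsidy yields at least $nb/2$ in excess of $V$ per period. After a switch, $g\ge L^3\rho/2\ge4C_0\varepsilon_n$, so the expected excess is at least
$$ng/2-C_0n\varepsilon_n\ge ng/4\ge nb/4.$$
The sacrifice is therefore at most $S/2+O(n^{-5})\le S$.

**Regret.** Regret in any period is at most $g$ plus that period's shortfall. Epoch $\Delta$ is reached only if $g\lesssim L^2\Delta$. Apart from its shortfall, it thus contributes $O(L^4\Delta T)=O(L^4n\rho)$. Each epoch's shortfall is $O(L^2\Delta^{-2})$, and these sum to $O(L^2n^{4/7})$. The remaining periods contribute $O(n\varepsilon_n)$ after a switch and $O(L^5n\rho)$ otherwise. Total regret is $O(L^5n\rho)$. ∎

### A.5 Proof of Proposition 1

Private surplus satisfies $-5x\le u(x,\theta)-cx\le-x$, so $\overline W(m)\le2$. The floor maximizes worst-case welfare (Kang, 2026, Theorem 1), and $q\equiv0$ guarantees zero. Hence the floor's regret is at most $2n$.

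*The economy.* For $s\in(0,1)$, let $\theta(s)=(8-s^2,\,4s-6)$. Then
$$u(x,\theta(s))-u(x,\theta(x))=-x(x-s)^2.\tag{16}$$
Let $\eta=\varepsilon/9$, $N=\lceil1/\eta\rceil$, and $J=\lceil\sqrt n/(\sigma\eta)\rceil$. Choose distinct numbers $s_{ji}\in(1-\eta,1)$ for $j\le J$ and $i\le N$. Define *bundle $ji$* as the quantity $s_{ji}$ at the price $u(s_{ji},\theta(s_{ji}))-\delta$.

By (16), for small $\delta>0$, type $\theta(s_{ji})$ obtains positive utility from bundle $ji$ and negative utility from every other bundle. By continuity, the same is true on small disjoint neighborhoods $U_{ji}\subset\Theta\cap\{\theta_1<7+2\eta\}$ of these types.

Let $F_{ji}$ be uniform on $U_{ji}$, let $\bar F$ be the average of the $F_{ji}$, and set
$$F=(1-\eta)\bar F+\eta\,\mathrm{Unif}(\Theta).$$
Draw $\omega$ uniformly from $\{1,\dots,N\}^J$, and let
$$m_\omega=\frac2J\sum_j\frac{dF_{j\omega_j}}{dF}\in\mathcal M_0.$$

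*An informed regulator.* She offers zero consumption at no charge, together with the bundles $j\omega_j$. The external benefit is at least $2(1-\eta)$, and buyers have mass at most $1/N+\eta\le2\eta$. Thus $\overline W(m_\omega)\ge2-12\eta$.

*Any policy.* Changing $\omega_j$ moves the mean of each observation by at most $2/J$. By the chain rule and Pinsker's inequality, it changes the law of the history by at most $\sqrt n/(\sigma J)\le\eta$ in total variation. Therefore
$$\mathbf E\Big[\int q_t\,dF_{ji}\ \Big|\ \omega_j=i\Big]\le\mathbf E\int q_t\,dF_{ji}+\eta.$$
Let $\bar q=\mathbf E\int q_t\,d\bar F\le1$. The expected external benefit in period $t$ is at most $2\bar q+2\eta$. Expected private surplus is at most $-2(1-\eta)^2\bar q$. So expected welfare is at most $6\eta$ per period.

Regret is therefore at least $(2-18\eta)n=(1-\varepsilon)2n$. ∎
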